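# The Exact Power of the Logarithm in Distributed Dual Decomposition Over Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the dual subgradient push-sum method for convex problems whose agents are coupled by $p$ linear equations. With stepsize $c/\sqrt t$, the known bound on the objective error of its primal average is $O(\ln t/\sqrt t)$. We ask how much of this logarithm a fixed problem can incur, and show that the answer is decided by $p$. Up to powers of $\ln\ln t$, the worst error is

$$\frac{(\ln t)^{\gamma_p}}{\sqrt t},\qquad \gamma_p=\frac{\lfloor p^2/4\rfloor}{\lfloor p^2/4\rfloor+2}.$$

The upper bound holds over time-varying directed graphs, under convexity, compactness and Slater's condition. The lower bound is attained with linear costs on a fixed graph. For a single coupling constraint, as in economic dispatch, the error is $O(1/\sqrt t)$.

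## 1. Introduction

In many allocation problems, a large number of agents interact through a few balance equations. Dual decomposition attaches a price to each equation, lets the agents respond to the prices, and adjusts the prices by subgradient steps. The responses need not converge, so an allocation is recovered by averaging them [3, 4].

Consensus based versions of this scheme were developed in [5, 6, 7]. Gu, Wu, Li and Guo [1] extended it to time-varying directed graphs through the push-sum protocol [2]. For stepsize $c/\sqrt t$ and the stepsize-weighted average, they gave the rates $O(\ln t/\sqrt t)$ for the objective and $O(\sqrt{\ln t/t})$ for the constraint violation. The logarithm comes from the sum of the squared stepsizes.

Such logarithms are usually avoided by changing the method. One can use other averaging weights (see [8] for the centralized subgradient method) or double averaging [9]. Different algorithms reach $O(1/t)$ under their own assumptions [10, 11]. These results do not determine the error of the original scheme. The closest work that we know is by Beretta et al. [12], who remove the logarithm from the last-iterate value of the centralized subgradient method in fixed dimension. Their argument controls our dual values, but the primal average behaves differently.

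The contributions of this paper are as follows.

i) *The full logarithm never occurs.* Under the assumptions of [1], we replace $\ln t$ by $(\ln t)^{\gamma_p+o(1)}$, where $\gamma_p<1$. The exponent does not depend on the number of agents, their local dimensions or the network.

ii) *The exponent is exact.* For every $p\ge2$, we construct one problem that attains it at all large times.

The idea is to divide time into epochs $4^k\le t<4^{k+1}$. The classical proof charges a constant to every epoch. We show that an epoch is costly only if the agents use decisions that later become too expensive. It thus cuts a piece from a nested family of convex sets, and we count the possible cuts.

Section 2 states the problem and Section 3 the results. Section 4 proves the upper bounds, Section 5 constructs the worst-case problem, and Section 6 concludes.

*Notation.* The norm $\|\cdot\|$ is Euclidean. The *size* of a matrix is its largest absolute entry. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ may depend on the problem, the network, $c$ and the initial values, but not on time. We write $d=\lfloor p^2/4\rfloor$.

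## 2. Optimization with coupling equality constraints

### 2.1. The problem and its dual

We consider $m$ agents and the problem

$$\min_{x_i\in X_i}\ F(x)=\sum_{i=1}^m f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^m(A_ix_i-b_i)=0,\tag{1}$$

where $A_i\in\mathbb R^{p\times n_i}$ and $b_i\in\mathbb R^p$. Its optimal value is $F^*$. With $L_i(x_i,\lambda)=f_i(x_i)+\langle\lambda,A_ix_i-b_i\rangle$, the dual function is $\phi(\lambda)=\sum_i\min_{X_i}L_i(\cdot,\lambda)$.

### 2.2. Assumptions

We use the assumptions of [1].

**Assumption 1.** Each $f_i:\mathbb R^{n_i}\to\mathbb R$ is convex, and each $X_i$ is nonempty, convex and compact.

**Assumption 2.** Some feasible point lies in the relative interior of $\prod_iX_i$.

**Assumption 3.** The agents communicate over directed graphs $\mathcal G[t]$ with self-loops and know their out-degrees. For some integer $B$, the union of $\mathcal G[kB],\dots,\mathcal G[(k+1)B-1]$ is strongly connected for every $k\ge0$.

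Assumptions 1 and 2 give a saddle point $(x^*,\lambda^*)$ of $\sum_iL_i$. Let $D_{ij}[t]$ be the reciprocal of the out-degree of $j$ if $j$ sends to $i$ at time $t$, and zero otherwise.

## 3. Algorithm and main results

### 3.1. The dual subgradient push-sum algorithm

The algorithm of [1] starts from $\mu_i[0]\in\mathbb R^p$ and $\nu_i[0]=1$. For $t\ge1$, with $\beta_t=c/\sqrt t$, it computes

$$\begin{aligned}
&u_i[t]=\sum_jD_{ij}[t-1]\mu_j[t-1],\qquad \nu_i[t]=\sum_jD_{ij}[t-1]\nu_j[t-1],\qquad\lambda_i[t]=\frac{u_i[t]}{\nu_i[t]},\\
&x_i[t]\in\arg\min_{X_i}L_i(\cdot,\lambda_i[t]),\qquad \mu_i[t]=u_i[t]+\beta_t(A_ix_i[t]-b_i).
\end{aligned}$$

Its output is $\hat x[t]=\Sigma_t^{-1}\sum_{s=1}^t\beta_sx[s]$, where $\Sigma_t=\sum_{s=1}^t\beta_s$ is of order $\sqrt t$. We put $\bar\mu[t]=\frac1m\sum_i\mu_i[t]$.

### 3.2. Main results

**Theorem 1 (Constraint violations).** Under Assumptions 1–3,

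$$\Big\|\sum_i(A_i\hat x_i[t]-b_i)\Big\|=O(1/\sqrt t).$$

This order is exact whenever $\bar\mu[0]$ is not dual optimal.

**Theorem 2 (Convergence rate).** Under Assumptions 1–3, for every choice of local minimizers,

$$|F(\hat x[t])-F^*|=O\left(\frac{(\ln t)^{\gamma_p}(\ln\ln t)^{C_p}}{\sqrt t}\right),$$

where $C_p$ depends only on $p$. If $p=1$, the error is $O(1/\sqrt t)$.

**Theorem 3 (Lower bound).** Let $p\ge2$ and $c>0$. There is an instance of (1) with linear costs and $16\lceil p/2\rceil$ agents on a fixed directed graph, satisfying Assumptions 1–3, with the following property. Suppose that $\mu_i[0]=0$ for all $i$, and that agents facing identical local problems return the same minimizer. Then, for all large $t$,

$$F(\hat x[t])-F^*\ge\frac{(\ln t)^{\gamma_p}}{C(\ln\ln t)^2\sqrt t}.$$

**Remark 1.** i) The first exponents are listed below. For large $p$, $1-\gamma_p\sim8/p^2$.

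| $p$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\gamma_p$ | $0$ | $1/3$ | $1/2$ | $2/3$ | $3/4$ | $9/11$ | $6/7$ |

ii) The instance in Theorem 3 does not depend on a horizon, and any common deterministic local solver meets the condition on minimizers.

iii) Theorem 1 follows the bounded-multiplier argument of [4]. The main results are Theorems 2 and 3.

## 4. Proof of main results

### 4.1. The dual iterates

Define

$$\Delta_i(x)=L_i(x,\lambda^*)-L_i(x_i^*,\lambda^*),\qquad h_i(v)=\max_{x\in X_i}\{\langle v,A_i(x_i^*-x)\rangle-\Delta_i(x)\}.$$

Then $\Delta_i\ge0$ on $X_i$. Each $h_i$ is convex, Lipschitz and nonnegative, with $h_i(0)=0$. Their sum is $h(v)=F^*-\phi(\lambda^*+v)$. Put

$$v_i[t]=\lambda_i[t]-\lambda^*,\quad v[t]=\bar\mu[t]-\lambda^*,\quad g_i[t]=A_i(x_i^*-x_i[t]),\quad\Delta_i[t]=\Delta_i(x_i[t]).$$

Since $x_i[t]$ attains the maximum defining $h_i(v_i[t])$,

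$$h_i(y)\ge\langle y,g_i[t]\rangle-\Delta_i[t]\quad\text{for all }y,\text{ with equality at }y=v_i[t].\tag{2}$$

By [2, Lemma 1(a)], applied to each coordinate, there is $\eta\in(0,1)$ such that

$$\|\lambda_i[t+1]-\bar\mu[t]\|\le C\sum_j\Big(\eta^t\|\mu_j[0]\|+\sum_{s=1}^t\eta^{t-s}\|\mu_j[s]-u_j[s]\|\Big).$$

This estimate and column stochasticity give

$$\|v_i[t]-v[t-1]\|=O(\beta_t),\qquad v[t]=v[t-1]-\frac{\beta_t}m\sum_ig_i[t].\tag{3}$$

Let $W$ be the span of all vectors $A_i(x-x')$ with $x,x'\in X_i$. Projecting $v_i[t]$ and $v[t]$ onto $W$ preserves (2) and (3). By Assumption 2, the residuals $\sum_i(A_ix_i-b_i)$ fill a neighborhood of zero in $W$, so $h$ has bounded sublevel sets on $W$. If $W=\{0\}$, then all $\Delta_i[t]$ vanish and there is nothing to prove. Since $\gamma_p$ increases with $p$, we may assume that $W=\mathbb R^p$.

The next proof adapts the last-visit and midpoint argument of [12] to consensus errors.

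**Lemma 1.** The sequence $v[t]$ is bounded, and $h(v[t])=O(\beta_t)$.

**Proof.** By (2), (3) and Lipschitz continuity, there is $C_0$ such that, for all $y$,

$$\|v[t]-y\|^2\le\|v[t-1]-y\|^2-\frac{2\beta_t}m\big(h(v[t-1])-h(y)-C_0\beta_t\big).\tag{4}$$

Take $y=0$. The norm can increase only in steps that start in the bounded set $\{h\le C_0c\}$, and the steps are bounded. Hence $v[t]$ is bounded. Summing (4) over the steps in $(t/2,t]$ gives a time $s\in[t/2-1,t]$ with $h(v[s])=O(\beta_t)$.

Choose $\epsilon=O(\beta_t)$ larger than $h(v[s])$, than $C_0\beta_{s+1}$, and than every one-step change of $h(v[\cdot])$ on $[s,t]$. Suppose that $h(v[t])>4(p+2)\epsilon$. For $1\le l\le p+2$, let $t_l<t$ be the last time in $[s,t]$ with $h(v[t_l])\le4l\epsilon$.

For $l<l'$, the midpoint $y$ of $v[t_l]$ and $v[t_{l'}]$ has $h(y)\le(4l'-2)\epsilon$. All iterates from $t_{l'}$ to $t$ have value above $(4l'-1)\epsilon$, so by (4) their distance to $y$ strictly decreases. Thus $v[t]$ lies in the open ball with diameter $[v[t_l],v[t_{l'}]]$. The $p+2$ vectors $v[t_l]-v[t]$ therefore have pairwise negative inner products, which is impossible in $\mathbb R^p$. ∎

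### 4.2. Three geometric lemmas

The first lemma finds a direction in which a growing family of convex bodies keeps its width.

**Lemma 2.** Let $Y_1\subset\dots\subset Y_N$ be origin-symmetric convex bodies in $\mathbb R^n$. The indices can be divided into consecutive blocks such that:

(a) each block has a unit vector $e$ and a number $\omega>0$ with $\omega e\in Y_k\subset\{z:|\langle e,z\rangle|\le C_n\omega\}$ for all $k$ in the block, where $C_n$ depends only on $n$;

(b) $Y_k\subset\frac12Y_{k'}$ whenever $k'$ lies at least $n+1$ blocks after $k$.

**Proof.** By John's theorem, there are centered ellipsoids with $J_k\subset Y_k\subset\sqrt nJ_k$. Let $\omega_1(k)\ge\dots\ge\omega_n(k)$ be their semi-axes, and put $\Lambda=2n^{1+n/2}$. Start a new block as soon as every $\omega_l$ exceeds $\Lambda$ times its value at the first index of the current block.

(a) If $k,k'$ are the first and last indices of a block, then $\omega_l(k')\le\Lambda\omega_l(k)$ for some $l$. Choose a unit vector $e$ in the span of the $l$ longest axes of $J_k$ and orthogonal to the $l-1$ longest axes of $J_{k'}$. Then (a) holds with $\omega=\omega_l(k)$ and $C_n=\sqrt n\Lambda$.

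(b) Let $k_0<\dots<k_n$ be the first indices of the $n+1$ blocks after that of $k$, and let $z_0\in Y_k$. Obtain $z_l$ from $z_{l-1}$ by deleting its components along the $l$ longest axes of $J_{k_l}$. Then $z_n=0$, and by induction $z_l\in n^{(l+1)/2}J_{k_l}$. Consequently,

$$\|z_{l-1}-z_l\|\le\|z_{l-1}\|\le n^{l/2}\omega_l(k_{l-1})\le\frac{\omega_l(k_l)}{2n}.$$

The difference $z_{l-1}-z_l$ lies in the span of the $l$ longest axes of $J_{k_l}$, so it belongs to $\frac1{2n}Y_{k'}$. Summing over $l$ proves (b). ∎

The second lemma uses the device of adding a point to its normal, which goes back to Minty [13] and, in convex approximation, to Dudley [14].

**Lemma 3.** Let the $N\times N$ matrix $H$ be a sum of $n+1\ge2$ matrices of rank at most one, whose sizes are at most $s_0\ge\dots\ge s_n\ge\rho>0$. Put $\mathcal L=C_n(1+\ln(s_0/\rho))^{2n+2}$, with a sufficiently large constant $C_n$ depending only on $n$.

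(a) If $H_{aa}\le-\rho$ for all $a$ and $H_{ab}\ge-\rho/8$ for $a<b$, then $N\le\mathcal L\prod_{l=0}^n(s_l/\rho)^{1/2}$.

(b) If $H_{aa}\le\rho$ and $H_{ab}\ge-\rho$ for all $a,b$, then the indices split into at most $\mathcal L\prod_{l=2}^n(s_l/\rho)^{1/2}$ classes, within each of which $|H_{ab}|\le13\rho$.

**Proof.** Write term $l$ as a row factor times a column factor, both bounded by $\sqrt{s_l}$. Call a factor *tiny* at an index if its absolute value there is at most $\rho/(100(n+1)\sqrt{s_0})$. Group the indices according to which factors are tiny, and to the signs and dyadic magnitudes of the others. This accounts for the logarithmic factor, and we work in one group.

Delete the terms with a tiny factor, which changes each entry by at most $\rho/100$. Every remaining factor has constant sign and varies by a factor of at most two. If at most one term remains, comparing $H_{ab}$ with $H_{aa}$ shows that the group has at most one element in case (a), and that $|H_{ab}|\le3\rho$ in case (b).

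Otherwise, renumber the remaining terms in order, so that the bounds $s_l$ still apply. Multiply the rows and columns by numbers in $[1/2,1]$ to make the column factor of term $0$ and the row factor of term $1$ constant. The resulting matrix has the form

$$H'_{ab}=x_a+y_b-\langle\zeta_a,\xi_b\rangle.$$

Here $|y_b|\le s_1$, and the coordinates of $\zeta_a$ and $\xi_b$, indexed by $l\ge2$, are bounded by $\sqrt{s_l}$. Divide the indices according to the position of $\zeta_a+\xi_a$ in a grid of cubes of diameter $\sqrt\rho/4$. Up to a constant depending on $n$, there are at most $\prod_{l\ge2}(s_l/\rho)^{1/2}$ cubes.

In case (b), two indices in one cube satisfy

$$H'_{ab}+H'_{ba}-H'_{aa}-H'_{bb}=\langle\zeta_a-\zeta_b,\xi_a-\xi_b\rangle\le\tfrac14\|\zeta_a+\xi_a-\zeta_b-\xi_b\|^2\le\rho/64.$$

Hence $|H'_{ab}|\le3.1\rho$ and $|H_{ab}|\le13\rho$.

In case (a), we have $H'_{ab}-H'_{aa}\ge\rho/10$ for $a<b$. Let $w$ be the center of a cube and put $\Phi_b=y_b-\langle w,\xi_b\rangle+\frac12\|\xi_b\|^2$. For $a<b$ in this cube,

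$$\Phi_b-\Phi_a=H'_{ab}-H'_{aa}+\langle\zeta_a+\xi_a-w,\xi_b-\xi_a\rangle+\tfrac12\|\xi_b-\xi_a\|^2\ge\frac\rho{10}-\frac\rho{32}.$$

Since $|\Phi_b|=O(s_1)$, the cube contains $O(s_1/\rho)$ indices, with constants depending only on $n$. Finally, $s_1\le\sqrt{s_0s_1}$. ∎

We next apply Lemma 3 along a chain of rank-one updates.

**Lemma 4.** Let $j\ge1$, $\kappa\ge1$, $r_j=\rho>0$, and $\rho\le r_l\le r_0$ for $0\le l\le j$. Let $H^0,\dots,H^j$ be $N\times N$ matrices such that $H^0$ and all differences $H^l-H^{l-1}$ have rank at most one and size at most $r_0$. Assume that:

(i) $|H^l_{aa}|\le\kappa r_l$ for all $a,l$;

(ii) for $1\le l<j$, $H^l_{ab}\ge-r_l$ whenever $|H^n_{ab}|\le13\kappa r_n$ for all $1\le n<l$;

(iii) $H^j_{aa}\le-\rho$ for all $a$, and $H^j_{ab}\ge-\rho/8$ for $a<b$.

Then, with $C$ depending only on $j$ and $\kappa$,

$$N\le C\Big(1+\ln\frac{r_0}\rho\Big)^C\ \frac{r_{j-1}}\rho\prod_{n=1}^{j-1}\Big(\frac{\min(r_{n-1},r_n)}\rho\Big)^{1/2}.$$

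**Proof.** All counts in this proof omit factors $C(1+\ln(r_0/\rho))^C$.

Write $H^l_{ab}-H^{l-1}_{ab}=\alpha_a\alpha'_b$ with $|\alpha_a|\le r_0$ and $|\alpha'_b|\le1$. For each $l$, group the indices by the dyadic magnitude of $\alpha_a$, putting together those with $|\alpha_a|\le\rho$. Within a group, each entry is bounded by $\rho$ or by twice the absolute value of a diagonal entry. By (i), $H^l-H^{l-1}$ has size $O(\max(r_{l-1},r_l))$ there.

Put $s_{l,n}=\min(r_n,\dots,r_l)$. For $l=0,\dots,j-1$, we refine the groups so that, within each group:

- $|H^n_{ab}|\le13\kappa r_n$ for all $n\le l$;
- $H^l$ is a sum of $l+1$ matrices of rank at most one, of sizes $O(s_{l,0}),\dots,O(s_{l,l})$.

This holds for $l=0$. Suppose that it holds for $l-1$. Then $H^l$ is the sum of the previous terms and one term of size $O(\max(r_{l-1},r_l))$. The two largest size bounds are the new one and $s_{l-1,l-1}=r_{l-1}$. By (i) and (ii), Lemma 3(b) applies at precision $\kappa r_l$, after smaller size bounds are raised to this value. It splits each group into at most

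$$\prod_{n=0}^{l-2}\max\Big(1,\frac{s_{l-1,n}}{r_l}\Big)^{1/2}=\prod_{n=0}^{l-2}\Big(\frac{s_{l-1,n}}{s_{l,n}}\Big)^{1/2}\tag{5}$$

classes, on which $|H^l_{ab}|\le13\kappa r_l$.

On such a class, keep the previous terms with $s_{l-1,n}\le r_l$. The sum of all other terms has size $O(r_l)$. Any matrix of rank $u$ is a sum of $u$ rank-one matrices of no larger size: choose $u$ columns spanning maximal volume, so that by Cramer's rule every column is a combination of them with coefficients in $[-1,1]$. Rewriting the other terms in this way completes the induction.

Finally, by (iii) and Lemma 3(a), each group obtained at step $j-1$ has at most

$$\frac{r_{j-1}}\rho\prod_{n=0}^{j-2}\Big(\frac{s_{j-1,n}}\rho\Big)^{1/2}$$

elements. Multiply this by (5) for $l=1,\dots,j-1$. For each $n$, the factors telescope to $(s_{n+1,n}/\rho)^{1/2}$. ∎

### 4.3. Counting the costly epochs

Epoch $k\ge0$ is the set $T_k=\{t:4^k\le t<4^{k+1}\}$. For $t\in T_k$, define the rescaled quantities

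$$h_i^k(z)=2^kh_i(2^{-k}z),\qquad z_i[t]=2^kv_i[t],\qquad\varepsilon_i[t]=z_i[t]-2^{k-1}(v[t-1]+v[t]).$$

By (3), $\varepsilon_i[t]=O(1)$. For a quantity $Y_i[t]$, write

$$\mathsf M_k[Y]=\sum_{t\in T_k}2^{-k}\beta_t\sum_iY_i[t].$$

The total weight $\mathsf M_k[1]$ is $O(1)$. For every orthogonal projection $P$, (3) gives the identity

$$\mathsf M_k[\langle Pz,g\rangle]=\mathsf M_k[\langle\varepsilon,Pg\rangle]+\frac m2\big(\|Pv[4^k-1]\|^2-\|Pv[4^{k+1}-1]\|^2\big).\tag{6}$$

Define the *cost* of epoch $k$ by $\ell_k=\mathsf M_k[\langle\varepsilon,g\rangle-h^k(z)]$, and note that $\ell_k\le C$. By (2), and (6) with $P=I$,

$$\sum_{t\in T_k}\beta_t\sum_i\Delta_i[t]=\ell_k+\frac m2\big(\|v[4^k-1]\|^2-\|v[4^{k+1}-1]\|^2\big).\tag{7}$$

Let $Z_k=\{z:\sum_ih_i^k(z)\le C_1\}$. By Lemma 1, we can choose $C_1$ so that $Z_k$ contains $z_i[t]$, $2^kv[t-1]$ and $2^kv[t]$ for all $t\in T_k$. Put

$$E_k=\operatorname{conv}(Z_k\cup-Z_k),\qquad\|g\|_k=\max_{z\in E_k}\langle z,g\rangle.$$

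By convexity of $h$, the bodies $E_k$ increase with $k$. They contain a fixed ball about zero, and $E_k$ has diameter $O(2^k)$. Moreover,

$$\mathsf M_k[\|g\|_k]=O(1).\tag{8}$$

To prove (8), fix $y\in Z_k$. By (2), $\langle y,g_i[t]\rangle\le2^k\Delta_i[t]+C_1$, so (7) bounds $\mathsf M_k$ of the positive part of $\langle y,g\rangle$. Also,

$$\mathsf M_k[\langle y,g\rangle]=m\langle2^{-k}y,v[4^k-1]-v[4^{k+1}-1]\rangle=O(1).$$

Hence $\mathsf M_k[|\langle y,g\rangle|]=O(1)$, uniformly in $y$. If $y^1,\dots,y^p\in Z_k$ have maximal absolute determinant, then $\|g\|_k\le\sum_l|\langle y^l,g\rangle|$ by Cramer's rule. This proves (8).

**Lemma 5.** For large $K$ and $1/K\le\delta\le1$,

$$\#\{k\le K:\ell_k\ge\delta\}\le C(\ln K)^{C_p}\delta^{-1-d/2}.$$

**Proof.** Let $S_0$ be the set to be counted. We construct sets $S_0\supset S_1\supset\dots\supset S_{p+1}$, the last being a singleton. We also construct orthonormal vectors $e_1,\dots,e_p$ and numbers $\omega_l>0$ such that

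$$\omega_le_l\in E_k,\qquad\|e_l\|_k\le C\omega_l\qquad(k\in S_j,\ l\le j\le p),\tag{9}$$

with $C$ depending only on $p$. Let $P_j$ be the orthogonal projection onto the span of $e_1,\dots,e_j$, and let $Q_j=I-P_j$.

*Step 1: blocks.* Suppose that $S_j$ has been constructed. If $j<p$, divide it into blocks by applying Lemma 2 to the bodies $Q_jE_k$ in the range of $Q_j$. If $j=p$, use singleton blocks. The set $S_{j+1}$ will be one of these blocks. By (9), $Q_jE_k\subset CE_k$. Thus, for $j<p$, Lemma 2(a) supplies $e_{j+1}$ and $\omega_{j+1}$, whichever block is chosen.

Iterating Lemma 2(b) gives $R=O(\ln K)$ such that, if $k'$ lies at least $R$ blocks after $k$, then

$$Q_jE_k\subset K^{-2}E_{k'},\qquad2^{k-k'}\le K^{-2}.\tag{10}$$

Call the first $R$ blocks *initial*. For $t\in T_k$, put

$$V_i^l[t]=h_i^k(z_i[t])-\langle P_lz_i[t],g_i[t]\rangle.$$

Let $k$ lie in a noninitial block, and let $k_0=\min S_j$. Since $E_{k_0}$ contains a fixed ball, (10) gives $\|Q_jg\|\le CK^{-2}\|g\|_k$ for all $g$. Since $\omega_l\le C2^{k_0}$, (9) and (10) give $\|P_jv\|\le CK^{-2}$ at both endpoints in (6). Therefore (6) and (8) yield

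$$\mathsf M_k[V^j]=-\ell_k+O(K^{-2})\le-\delta/2.\tag{11}$$

For $j=0$ this is impossible, because $V^0\ge0$. So $S_0$ has at most $R$ blocks, and we take the largest as $S_1$.

*Step 2: labels.* Let $j\ge1$. A *pair* from a set of epochs consists of an agent $i$, times $t\in T_k$ and $t'\in T_{k'}$ with $k,k'$ in the set, and a weight $0<\theta\le(1+\|g_i[t']\|_{k'})^{-1}$. For such a pair, define

$$H^l=\theta\big(h_i^k(z_i[t])-\langle P_lz_i[t],g_i[t']\rangle\big).$$

By (9), there is a fixed power of two $\rho_0\ge1$ that bounds $|H^l|$ and $|H^l-H^{l-1}|$ for all $l\le j$ and all pairs from $S_j$.

Suppose that $\rho_1,\dots,\rho_{j-1}$ have been chosen, and put $\kappa_j=26^{p-j}$. Call a pair *$j$-admissible* if

$$|H^l|\le\kappa_j\max(\rho_l,-H^j)\qquad(1\le l<j).$$

We maintain the following properties for $1\le l<j$:

(A) every $l$-admissible pair from $S_j$ has $H^l\ge-\rho_l$;

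(B) $\mathsf M_k[|V^l|]\le C\rho_l$ for every $k\in S_j$, and $\delta/C\le\rho_l\le\rho_0$.

Consider a noninitial block, and let $\rho^*$ be the supremum of $-H^j$ over its $j$-admissible pairs. For $k$ in this block and $t\in T_k$, set

$$\Theta_i[t]=1+\|g_i[t]\|_k+\sum_{1\le l<j}|V_i^l[t]|/\rho_l.$$

By (8) and (B), $\mathsf M_k[\Theta]=O(1)$. The pair with $t'=t$ and $\theta=1/\Theta_i[t]$ is $j$-admissible, so $-V_i^j[t]\le\rho^*\Theta_i[t]$. Together with (11), this gives $\rho^*\ge\delta/C$ and

$$\mathsf M_k[|V^j|]\le2\mathsf M_k[\max(-V^j,0)]\le C\rho^*.$$

Label this block by the least number $2^n\ge\rho^*$ with $n\in\mathbb Z$. Label the initial blocks by $\rho_0$. On every block, (A) and (B) then hold for $l=j$ with the label in place of $\rho_j$. For initial blocks this follows from (8) and the definition of $\rho_0$.

There are $O(\ln K)$ labels. Let $\rho_j$ be the label carried by the most elements of $S_j$, and let $S_{j+1}$ be the largest block with that label.

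*Step 3: the number of blocks with label $\rho_j$.* Put $\rho=r_j=\rho_j/2$, and $r_l=\max(\rho_l,\rho)$ for $l<j$. From each noninitial block with this label, choose a $j$-admissible pair with $\rho<-H^j\le2\rho$. At the expense of a factor $mR$, retain only pairs that have the same agent and lie at least $R$ blocks apart. Number them in order of time.

Let $H^l_{ab}$ be the value of $H^l$ obtained by taking $t$ from pair $a$ and $(t',\theta)$ from pair $b$. The matrices $H^0$ and $H^l-H^{l-1}$ have rank at most one. We check the hypotheses of Lemma 4 with $\kappa=2\kappa_j$.

Hypothesis (i) follows from admissibility. If (ii) failed at some $l<j$, the offending pair would have $-H^l>r_l\ge\rho$. Since $13\kappa\le\kappa_l$, it would be $l$-admissible, contradicting (A).

For (iii), let $a<b$, with $t\in T_k$ taken from pair $a$ and $t'\in T_{k'}$ from pair $b$. By (2),

$$h_i^k(z_i[t])\ge\langle z_i[t],g_i[t']\rangle-2^k\Delta_i[t'],\qquad2^{k'}\Delta_i[t']\le\|g_i[t']\|_{k'}.$$

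Using (10), we obtain, for large $K$,

$$H^j_{ab}\ge\theta\langle Q_jz_i[t],g_i[t']\rangle-2^{k-k'}\ge-2K^{-2}\ge-\rho/8.$$

Lemma 4 now gives $|S_j|\le C(\ln K)^{C_p}N_j|S_{j+1}|$, where

$$N_j=\max\Big(1,\frac{\rho_{j-1}}{\rho_j}\Big)\prod_{n=1}^{j-1}\max\Big(1,\frac{\min(\rho_{n-1},\rho_n)}{\rho_j}\Big)^{1/2}.$$

The initial blocks are absorbed in the logarithmic factor, since $N_j\ge1$.

*Step 4: the product of the counts.* For $\tau\in(\delta/C,\rho_0)$, call an index $n$ *high* if $\rho_n>\tau$, and *low* otherwise. The index $0$ is high. Among $1,\dots,p$, let

- $a$ count the high indices with a high predecessor,
- $u$ count the high indices with a low predecessor,
- $b$ count the low indices.

Then $a+u+b=p$, and at most $\min(u+1,b)$ low indices have a high predecessor. Since $\ln\max(1,x/y)=\int\mathbf 1_{\{y\le\tau<x\}}\,\mathrm d\tau/\tau$, we get

$$\ln\prod_{j=1}^pN_j\le\int_{\delta/C}^{\rho_0}\Big(\min(u+1,b)+\frac{ab}2\Big)\frac{\mathrm d\tau}\tau.$$

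Both when $b\le1$ and when $b\ge2$, we have $\min(u+1,b)\le1+ub/2$. The expression in parentheses is therefore at most

$$1+\frac{(a+u)b}2\le1+\frac{\lfloor p^2/4\rfloor}2.$$

Thus $\prod_jN_j\le C\delta^{-1-d/2}$. Since $|S_0|\le R|S_1|$ and $|S_{p+1}|=1$, the lemma follows. ∎

### 4.4. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** By (3),

$$\sum_i(A_i\hat x_i[t]-b_i)=\frac{m(v[t]-v[0])}{\Sigma_t}.$$

The numerator is bounded by Lemma 1. If $h(v[0])>0$, it is eventually bounded away from zero, because $h(v[t])\to0$. ∎

**Proof of Theorem 2.** Let $\Gamma_t=\sum_{s\le t}\beta_s\sum_i\Delta_i[s]$. We have

$$F(\hat x[t])-F^*=\sum_i\Delta_i(\hat x_i[t])-\Big\langle\lambda^*,\sum_i(A_i\hat x_i[t]-b_i)\Big\rangle.$$

By convexity, the first term lies in $[0,\Gamma_t/\Sigma_t]$. The second is $O(1/\sqrt t)$ by Theorem 1. It remains to bound $\Gamma_t$.

With $K=\lfloor\log_4t\rfloor$, (7) gives $\Gamma_t\le C+\sum_{k\le K}\ell_k$. The epochs with $\ell_k<2/K$ contribute $O(1)$. Group the others by dyadic values $\delta\in[1/K,1]$. Lemma 5 yields

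$$\Gamma_t\le C+C(\ln K)^{C_p}\sum_\delta\delta\min(K,\delta^{-1-d/2})\le C(\ln K)^{C_p+1}K^{d/(d+2)}.$$

This proves the first assertion.

Now let $p=1$. Choose $C'$ so that $C'\beta_t$ bounds both $|v_i[t]-v[t-1]|$ and $|v[t]-v[t-1]|$. If $|v[t-1]|>C'\beta_t$, every nonzero $g_i[t]$ has the sign of $v[t-1]$, so

$$|v[t]|=|v[t-1]|-\frac{\beta_t}m\sum_i|g_i[t]|.$$

Otherwise $|v[t]|\le2C'\beta_t$. Hence $\Psi_t=\max(|v[t]|,2C'\beta_t)$ is nonincreasing. At times $t\ge2$ with $|v[t-1]|>3C'\beta_t$, (2) gives

$$\beta_t\sum_i\Delta_i[t]\le C\beta_t\sum_i|g_i[t]|\le Cm(\Psi_{t-1}-\Psi_t).$$

These times contribute $O(1)$ to $\Gamma_t$.

At the other times, $z=z_i[t]$ satisfies $|z|\le\bar z:=4C'c$. For $t\in T_k$, (2) gives

$$2^k\Delta_i[t]\le h_i^k(2z)-2h_i^k(z)=2\big(h_i^{k-1}(z)-h_i^k(z)\big).$$

By convexity, this expression is nondecreasing in $|z|$ on each half-line. The contribution of these times in epoch $k$ is thus at most $C\sum_{i,\pm}(h_i^{k-1}(\pm\bar z)-h_i^k(\pm\bar z))$. The sum over $k$ telescopes, so $\Gamma_t=O(1)$. ∎

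## 5. A worst-case allocation problem

This section proves Theorem 3. Put $q=1+\lfloor p/2\rfloor$ and $r=p-q$, so that

$$(q-1)(r+1)=d.$$

We build a supply chain of $r+1$ producers. The last $r$ constraints balance the intermediate goods. Disagreement about the first $q$ prices steers each producer toward a chosen direction on a sphere of dimension $q-1$, and these directions advance like the digits of a counter. The repeated shaving of small caps is related to the planar convex counterexample of Bolte et al. [15].

### 5.1. Stages

For $s\ge4$, put

$$\delta_s=\frac1{s\ln^2s},\qquad\varrho_s=1+\sum_{s'\ge s}\delta_{s'}.$$

Then $\varrho_s<\infty$ and $\delta_s\le2\delta_{s+1}$. Fix a unit vector $a\in\mathbb R^q$. By a packing argument, there is a finite set $U_s$ of at least $\delta_s^{-(q-1)/2}/C$ unit vectors $\zeta$ with $\langle\zeta,a\rangle\ge1/2$, whose distinct members have inner product at most $1-\delta_s$.

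List all words $(s;\zeta_0,\dots,\zeta_r)$ with $\zeta_l\in U_s$ in lexicographic order. The $n$th word is *stage* $n$. Let $N_l(n)$ count the distinct prefixes $(s;\zeta_0,\dots,\zeta_l)$ among the first $n$ words, so that $N_r(n)=n$. With $M=8(r+1)$, define

$$\eta_0(n)=\delta_s,\qquad\eta_{l+1}(n)=\eta_l(n)M^{-N_l(n)},\qquad\tau_n=\eta_{r+1}(n)/\delta_s.$$

The number $\eta_{l+1}$ depends only on the prefix ending with $\zeta_l$. It is divided by at least $M$ whenever that prefix changes. Also, $M\le\tau_{n-1}/\tau_n\le M^{r+1}$.

Assign time $t$ to the first stage $n=n(t)$ with $8\tau_n\le\beta_t$. Then $n(t)\to\infty$ and $n(t)=O(\ln t)$. For large $t$,

$$8\tau_n\le\beta_t\le8M^{r+1}\tau_n.\tag{12}$$

Write $\zeta_l[t]$ for the directions of stage $n(t)$.

### 5.2. Network and agents

Arrange $4(r+1)$ positions in a cycle. For each $l=0,\dots,r$ there are four consecutive positions, called the *source*, *clock*, *amplifier* and *producer* $l$. Position $k$ holds four agents $(k,\sigma,\sigma')$, with $\sigma,\sigma'\in\{\pm1\}$.

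Agent $(k,\sigma,\sigma')$ receives from the two agents $(k,\pm1,\sigma')$. It also receives from $(k-1,\pm1,\sigma')$ if $k$ is a source, and from $(k-1,\sigma,\pm1)$ otherwise. The graph is strongly connected, and all in-degrees and out-degrees equal four. Hence $\nu_i[t]=1$.

A decision is a vector $(y,w)\in\mathbb R^q\times\mathbb R^{r+1}$. Let $\mathbf e_1,\dots,\mathbf e_{r+1}$ be the standard basis of the second factor. For $i=(k,\sigma,\sigma')$, set

$$f_i(y,w)=w_{r+1},\qquad A_i(y,w)=(\sigma y,w_1,\dots,w_r),\qquad b_i=0.$$

The four agents at a position have the same local set, defined as follows.

- **Source.** The single point $(2a,0)$.

- **Clock $l$.** For $t\ge2$, let $\alpha_t=(1+\beta_{t-1}/\beta_t)/2$, which decreases strictly to $1$. Choose a differentiable, increasing, strictly convex function $\psi$ on $[1,\alpha_2]$ with $\psi(1)=0$ and $\psi'(\alpha_t)=\beta_{t-1}$. Let $o_t\perp a$ be such that $a+o_t$ is a positive multiple of $\zeta_l[t+2]$. The set is the closed convex hull of the points
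$$\big(-\alpha_ta+(\alpha_t-1)o_t,\ \psi(\alpha_t)\mathbf e_{r+1}\big),\qquad t\ge2.$$

- **Amplifier.** The set $\{(y,0):\|y\|\le2\}$.

- **Producer $l$.** The closed convex hull of one point for each stage $n=(s;\zeta_0,\dots,\zeta_r)$, namely
$$\big(\varrho_s\zeta_0,\ \eta_1(n)\mathbf e_1\big)\ \text{ if }l=0,\qquad\big(\zeta_l,\ \eta_{l+1}(n)\mathbf e_{l+1}-\eta_l(n)\mathbf e_l\big)\ \text{ if }l\ge1.\tag{13}$$

All these sets are compact and convex, and all costs are nonnegative. Every set contains a point with $w=0$, obtained as a limit point for the clocks and producers. Equal decisions at a position cancel in the first $q$ constraints, so $F^*=0$.

For Assumption 2, consider the convex set of attainable residuals. The amplifiers give it a neighborhood of zero in $\mathbb R^q\times\{0\}$. The points (13) of stage $1$ give $r+1$ residuals that span $\{0\}\times\mathbb R^r$ and sum to zero. Thus zero is an interior residual. Since linear maps send relative interiors onto relative interiors, Assumption 2 holds.

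### 5.3. The prices seen by the producers

By induction on $t$, the four agents at position $k$ have prices of the form $(\sigma\Pi_k[t],\lambda'_k[t])\in\mathbb R^q\times\mathbb R^r$. They therefore solve the same local problem and return the same decision. If $y_k[t]$ is its first component, the mixing rule gives $\Pi_k[t]=0$ at a source, and elsewhere

$$\Pi_k[t+1]=\tfrac12\big(\Pi_{k-1}[t]+\beta_ty_{k-1}[t]\big).$$

A clock thus has $\Pi[t]=\beta_{t-1}a$ for $t\ge2$. On its generating points and their limit, its local objective is $\psi(\alpha)-\beta_{t-1}\alpha$. Its unique minimizer is therefore the point indexed by $t$. The following amplifier receives

$$\Pi[t+1]=\tfrac12\beta_t(\alpha_t-1)(a+o_t).$$

This is a positive multiple of $\zeta_l[t+2]$, of norm $O(t^{-3/2})$. The amplifier responds with $y=-2\zeta_l[t+2]$. Consequently, producer $l$ has

$$\Pi[t]=-\beta_t\zeta_l[t]+O(t^{-3/2}).\tag{14}$$

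Let $\bar\mu'[t]$ denote the last $r$ coordinates of $\bar\mu[t]$, which are bounded by Lemma 1. Put

$$\chi_t=\Big(\tfrac12(\bar\mu'[t-1]+\bar\mu'[t]),\ 1\Big)\in\mathbb R^{r+1}.$$

By (3), there is $C_2$ such that the coefficient of $w$ in every local objective is within $C_2\beta_t$ of $\chi_t$.

### 5.4. The accumulated cost

**Lemma 6.** Let $n=(s;\zeta_0,\dots,\zeta_r)$ be a sufficiently late stage. Put $\delta=\delta_s$ and $\pi=\delta\sum_{l=1}^{r+1}\mathbf e_l/\eta_l(n)$. Then any decisions $(y^l,w^l)$ of the producers satisfy

$$\sum_{l=0}^r\big(\langle\zeta_l,y^l\rangle-\langle\pi,w^l\rangle+C_2\|w^l\|\big)\le\varrho_s+r-\tfrac34\delta.$$

**Proof.** For large $n$, we have $2C_2\eta_l(n)\le\delta/M$ for all $l\ge1$. Each summand is convex and continuous, so it suffices to bound it at the point (13) of an arbitrary stage $n'=(s';\zeta'_0,\dots,\zeta'_r)$. Put $\xi_l=\eta_l(n')/\eta_l(n)$.

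For $l\ge1$, the summand is at most

$$\langle\zeta_l,\zeta_l'\rangle+\delta\big((1+1/M)\xi_l-\xi_{l+1}\big).$$

One of four cases occurs.

- $N_l(n')<N_l(n)$. Then $\xi_{l+1}\ge M\xi_l$.
- $N_l(n')=N_l(n)$. Then $\xi_l=\xi_{l+1}=1$.
- $N_l(n')>N_l(n)$ and $N_{l-1}(n')=N_{l-1}(n)$. Then $\xi_l=1$ and $\langle\zeta_l,\zeta_l'\rangle\le1-\delta$.
- $N_{l-1}(n')>N_{l-1}(n)$. Then $\xi_l\le1/M$.

In each case, the summand is at most $1+2\delta/M$.

For $l=0$, the summand is at most $\varrho_{s'}\langle\zeta_0,\zeta_0'\rangle-\delta(1-1/M)\xi_1$. If $N_0(n')>N_0(n)$, then either $s'>s$, or $s'=s$ and $\zeta_0'\ne\zeta_0$. In both cases, the first term is at most $\varrho_s-\delta$. Otherwise $s'=s-j$ with $j\ge0$, and

$$\xi_1\ge M^j,\qquad\varrho_{s'}-\varrho_s\le(2^{j+1}-2)\delta\le(M^j-1)(1-1/M)\delta.$$

So this summand is always at most $\varrho_s-\delta+\delta/M$. Adding the bounds and using $M=8(r+1)$ proves the lemma. ∎

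**Proof of Theorem 3.** Let $t$ be large, and use the notation of Lemma 6 for $n=n(t)$. Let $(y^l,w^l)$ be the actual decisions of the producers, and put $w[t]=\sum_lw^l$.

Compare these minimizers with the points (13) of stage $n$. The $w$-components of those points sum to $\delta\tau_n\mathbf e_{r+1}$, and $C_2$ times the sum of their norms is at most $\delta/8$. Local optimality and (14) give

$$\langle\chi_t,w[t]\rangle-\beta_t\sum_l\big(\langle\zeta_l,y^l\rangle+C_2\|w^l\|\big)\le-\beta_t(\varrho_s+r)+\delta\tau_n+\frac{\beta_t\delta}8+O(t^{-3/2}).$$

By Lemma 6 and (12),

$$\langle\beta_t\pi-\chi_t,w[t]\rangle\ge\frac{\beta_t\delta}2-O(t^{-3/2}).\tag{15}$$

Multiply (15) by $\beta_t$ and sum over all large $t\le T$. For $l\le r$, the dual update gives

$$\beta_tw_l[t]=\frac m4(\bar\mu'_l[t]-\bar\mu'_l[t-1]).$$

In these coordinates, the terms containing $\chi_t$ telescope to $O(1)$. Within stage $n$, the coefficient $\beta_t\pi_l$ is decreasing in $t$, and by (12) it is at most $C\eta_{r+1}(n)/\eta_l(n)\le CM^{-n}$. Summation by parts bounds its contribution in that stage by $O(M^{-n})$, which is summable. Thus the first $r$ coordinates contribute $O(1)$ in total.

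In the last coordinate, the coefficient $\beta_t/\tau_n-1$ is bounded by (12), and $0\le4w_{r+1}[t]\le F(x[t])$. Let $s(T)$ be the first entry of the word $n(T)$. Since $\delta_s$ is decreasing,

$$\sum_{t\le T}\beta_tF(x[t])\ge\frac{\delta_{s(T)}\ln T}C-O(1).$$

There are at least $\delta_s^{-d/2}/C\ge s^{d/2}/C$ words with first entry $s$. As $n(T)=O(\ln T)$, it follows that $s(T)=O((\ln T)^{2/(d+2)})$. Therefore

$$\delta_{s(T)}\ln T\ge\frac{(\ln T)^{d/(d+2)}}{C(\ln\ln T)^2}.$$

Since $F$ is linear and $F^*=0$, division by $\Sigma_T$ completes the proof. ∎

## 6. Conclusions

The number of coupling constraints determines the worst power of the logarithm in the primal error of the dual subgradient push-sum method. The logarithm is absent for one constraint. Its exponent is $1/3$ for two constraints and $1/2$ for three, and it stays below one for every $p$. We have not determined the exact power of $\ln\ln t$ for $p\ge2$, and we have not optimized the dependence of the constants on the network.
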